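# How Often Must an Agent Speak? Broadcast Thresholds for Differentially Private ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

To save privacy budget, the IPP-ADMM algorithm of Ding, Wang, Liang, Bi and Pan lets an agent discard its update and stay silent, while its dual variable is still updated in every round. We ask how often the agents must speak for this scheme to converge. Suppose that each agent speaks with probability $p$ per round. If the decisions may be dependent, the exact worst-case threshold is $p=2/3$. If they are independent, a fair coin suffices for all convex objectives and all penalties on every network without leaves, and $p\ge 0.528$ suffices on every network. For smooth objectives and large penalties we give a sharp spectral criterion, whose transition lies between $\frac49(1-\frac1N)$ and $0.480$ on every network of $N$ agents. Randomness is essential: on a ring, four silent rounds in every $N+2$ cause exponential divergence. Finally, we apply these results to the sparse vector test of IPP-ADMM. If its noisy threshold is redrawn in each round, the algorithm inherits the guarantees of a fair coin. If the threshold is drawn once, as in the standard sparse vector technique, the mean squared error grows exponentially with the broadcast budget on every network and every dataset.

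## 1 Introduction

Training data are often held by devices or institutions that cannot pool them. The decentralized Alternating Direction Method of Multipliers (ADMM) lets such agents fit a common model by solving local problems and exchanging the solutions with their neighbors [2]. These messages reveal information about the data. Under differential privacy [3] every broadcast must be paid for, so it is attractive to broadcast less.

Ding et al. [1] propose two private algorithms. In PP-ADMM, each agent approximately minimizes a randomly perturbed local objective and adds a second noise to the result, as in approximate minima perturbation [4]. In IPP-ADMM, a test based on the sparse vector technique (SVT) [5] decides whether this result is broadcast or discarded. An agent that discards its result keeps its old primal variable, but its dual variable continues to accumulate the old disagreement with its neighbors. The paper studies the privacy of IPP-ADMM and evaluates its convergence experimentally.

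Earlier analyses of ADMM with missing updates fall into two groups. In the first, an agent is silent only when the resulting error is small. Censored ADMM uses summable thresholds for this purpose [6, 7], and event-based ADMM also controls the error through its trigger [8]. The second group allows random inactivity but changes the dual update. It may be restricted to active links [9, 10] or extrapolated [11]. The closest result is that of Gao, Xu and Zhang [12, Theorem 3.6], who prove an $O(1/T)$ rate after multiplying the dual step by the fraction of blocks sampled.

However, neither group covers IPP-ADMM. Its noisy test discards large updates as well as small ones, and its dual update is unmodified. Simulations show that related schemes can diverge [13, Section 2.4], [14]. To our knowledge, the amount of silence that the unmodified update tolerates has not been studied.

In this paper, we determine this amount. Our contributions are as follows.

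- For arbitrarily dependent decisions, we show that the largest dual step that always works is exactly $2p/(2-p)$ times the usual one. This improves on the factor $p$ of [12], and it admits the unmodified update exactly when $p\ge2/3$. In contrast, periodic silence of arbitrarily small density can cause divergence.
- For independent decisions, we go below $2/3$ by means of a non-quadratic Lyapunov function. On networks without leaves, $p=1/2$ gives an $O(1/T)$ rate plus noise terms, with an absolute constant and no smoothness assumption.
- For large penalties, we separate convergence from divergence by the top eigenvalue of an explicit matrix. The critical probability tends to $4/9$ on complete graphs and to $(5-\sqrt5)/6$ on rings.
- We show that the two ways of drawing the SVT threshold in IPP-ADMM lead to opposite behavior.

Section 2 gives the model and two general lemmas. Section 3 treats dependent decisions. Section 4 treats independent decisions and IPP-ADMM. Section 5 evaluates the results on examples, and Section 6 concludes.

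## 2 Problem Formulation and Preliminaries

Consider a connected simple graph $G$ on $N\ge2$ agents. Agent $i$ has neighbors $\mathscr B_i$, degree $k_i=|\mathscr B_i|$, and a convex objective $f_i:\mathbb R^d\to\mathbb R$. We assume that $\sum_i f_i$ has a minimizer $\theta^*$. Throughout, $0<p<1$ and $q=1-p$.

### 2.1 ADMM with Silent Agents

The algorithm starts from given $\theta_i^0$ and $\lambda_i^0=0$. In round $t$, agent $i$ computes a candidate $\vartheta_i^t$, draws a *gate* $s_i^t\in\{0,1\}$, and broadcasts if $s_i^t=1$:

$$
\begin{aligned}
\vartheta_i^t&=\operatorname*{argmin}_\theta\ f_i(\theta)+\langle 2\lambda_i^t+b_i^t+e_i^t,\theta\rangle+\eta\sum_{j\in\mathscr B_i}\big\|\tfrac12(\theta_i^t+\theta_j^t)-\theta\big\|^2,\\
\theta_i^{t+1}&=s_i^t\vartheta_i^t+(1-s_i^t)\theta_i^t,\\
\lambda_i^{t+1}&=\lambda_i^t+\frac{\gamma\eta}{2}\sum_{j\in\mathscr B_i}(\theta_i^{t+1}-\theta_j^{t+1}).
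\end{aligned}\tag{1}
$$

Here $\eta>0$ is the penalty, $b_i^t\sim\mathcal N(0,\sigma_{i1}^2I)$ is fresh noise, and $e_i^t$ is an error that may depend on it. The algorithm of [1] has $\gamma=1$, which we assume in every theorem except Theorem 1.

A **private ERM instance** is the setting of [1] with the ridge regularizer. Each $f_i$ is $\ell$-smooth and is the sum of a convex 1-Lipschitz empirical loss and $\frac{\hat\lambda}{2N}\|\theta\|^2$, with $\hat\lambda>0$. All $\sigma_{i1}$ are positive. The candidate is obtained by solving the problem without $e_i^t$ to gradient norm $\beta$ and adding fresh Gaussian noise $b_{i2}^t$ of scale proportional to $\beta$. This fits (1) with $\|e_i^t\|\le\beta+(\ell+2\eta k_i)\|b_{i2}^t\|$.

Let $\mathbb E_t$ denote expectation given everything generated before the gates of round $t$, including that round's candidates. The gates are **$p$-gates** if $\mathbb E_ts_i^t=p$ for all $i,t$. They are **independent $p$-gates** if they are also conditionally independent across agents.

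### 2.2 Sparse Vector Technique

IPP-ADMM allows each agent $c$ broadcasts. It sets $s_i^t=1$ when

$$
\mathrm{score}_i^t+\nu_i^t\ge\alpha+\tau,\qquad \nu_i^t\sim\mathrm{Lap}\Big(\frac{4cC_{loss}}{\epsilon_2}\Big),\quad \tau\sim\mathrm{Lap}\Big(\frac{2cC_{loss}}{\epsilon_1}\Big).\tag{2}
$$

The score is the clipped decrease of $f_i$. We take clipping to mean $|\mathrm{score}_i^t|\le C_{loss}$, and we assume $0\le\alpha\le C_{loss}$. The description in [1] can also be read as leaving the regularizer unclipped, and Theorem 5 does not cover that variant.

The pseudocode in [1] places $\tau$ inside the loop. We call this the **fresh threshold** version. The SVT theorem [5] invoked in its privacy proof draws $\tau$ once per agent. We call this the **fixed threshold** version.

### 2.3 Convergence and Blow-up

Matrices indexed by agents act blockwise on $(\mathbb R^d)^N$. Let $W_{ij}=(k_ik_j)^{-1/2}$ on edges and $W_{ij}=0$ otherwise. Put

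$$M=\tfrac12(I-W),\qquad A=M^{1/2},\qquad \Lambda=\operatorname{diag}\big(\sqrt{2\eta k_i}\big).$$

Then $0\preceq M\preceq I$ and $M_{ii}=\frac12$. Let $\Pi$ be the orthogonal projection onto $\ker M$, which is spanned by $\Lambda\mathbf 1$.

Choose $g_i^*\in\partial f_i(\theta^*)$ with $\sum_ig_i^*=0$. In the coordinates $x=\Lambda(\theta_i-\theta^*)_i$, define the Lagrangian gap

$$F(x)=\sum_i\big[f_i(\theta_i)-f_i(\theta^*)-\langle g_i^*,\theta_i-\theta^*\rangle\big].$$

It is convex, separable over agents and nonnegative, with $F(0)=0$. Let $x_t$ and $\hat x_t$ correspond to $\theta^t$ and $\vartheta^t$. Put $\Delta_t=\hat x_t-x_t$, $S_t=\operatorname{diag}(s_i^t)$ and $n_t=-\Lambda^{-1}(b^t+e^t)$.

Since $\sum_i(2\lambda_i^t+g_i^*)=0$, there is a unique $v_t\in\operatorname{range}A$ with $\Lambda^{-1}(2\lambda^t+g^*)=Av_t+\gamma Mx_t$. The optimality condition and the updates in (1) become

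$$
\begin{gathered}
g_t:=n_t-\Delta_t-Av_t-(1+\gamma)Mx_t\in\partial F(\hat x_t),\\
x_{t+1}=x_t+S_t\Delta_t,\qquad v_{t+1}=v_t+\gamma Ax_t.
\end{gathered}\tag{3}
$$

By convexity, $\langle g_t,\hat x_t\rangle\ge F(\hat x_t)$. We write $z_t=(x_t,v_t)$. In one-step calculations we drop $t$ and mark round $t+1$ by a superscript $+$.

Let $\sigma^2=\mathbb E\|\Lambda^{-1}b^t\|^2$. Let $\chi^2$ bound the conditional second moment of $\Lambda^{-1}e^t$ given the earlier rounds. In a private ERM instance, $\chi$ is proportional to $\beta$.

**Definition 1.** The algorithm *converges with constant $C$* if, for all $T\ge1$,

$$
\max_{t\le T}\mathbb E\|z_t\|^2+\sum_{t<T}\mathbb EF(x_t)\le C\mathcal E_T,\qquad \mathcal E_T=\|z_0\|^2+F(x_0)+T\sigma^2+T^2\chi^2.\tag{4}
$$

It *blows up* if $\max_{t\le T}\mathbb E\|x_t\|^2\ge a^T$ for some $a>1$ and all large $T$.

The average $\bar x=T^{-1}\sum_{t<T}x_t$ satisfies $\gamma TA\bar x=v_T-v_0$. So (4) bounds both its gap and its disagreement:

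$$\mathbb EF(\bar x)\le C\mathcal E_T/T,\qquad \mathbb E\|A\bar x\|^2\le 4C\mathcal E_T/(\gamma T)^2.$$

Without noise or error, this is the usual $O(1/T)$ rate. If the $f_i$ are moreover strongly convex, then $\sum_t\mathbb E\|x_t\|^2<\infty$, and $\theta_i^t\to\theta^*$ almost surely.

The next two lemmas are our criteria for the two behaviors. Constants $C$ may change from line to line.

**Lemma 1.** *Consider $p$-gates with $\gamma\le2$. Suppose that $V_t\ge C^{-1}\|z_t\|^2$, $\mathbb EV_0\le C\mathcal E_1$, and*

$$\mathbb EV_{t+1}\le\mathbb EV_t-C^{-1}\mathbb EF(\hat x_t)+\mathcal R_t.$$

*Here $\mathcal R_t$ is a linear combination, with coefficients bounded by $C$, of $\mathbb E\langle n_{t+1},\Delta_{t+1}\rangle$ and of $\mathbb E\langle n_t,Y\rangle$ for $Y\in\{n_t,x_t,\Pi x_t,\Delta_t\}$. For independent gates, $Y=\Delta_{t+1}$ is also allowed. Then (4) holds with a constant depending only on $C$ and $p$.*

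*Proof.* By (3), $\Delta=\operatorname{prox}_F(x-Av-(1+\gamma)Mx+n)-x$. This function of $(z,n)$ vanishes at the origin and has an absolute Lipschitz constant.

Let $Y^0$ be the value of $Y$ obtained from the same $z_t$ and $S_t$ by setting $n_t=n_{t+1}=0$. Then $\|Y^0\|\le C\|z_t\|$ and $\|Y-Y^0\|\le C(\|n_t\|+\|n_{t+1}\|)$. In each allowed case, $Y^0$ is independent of $b^t$. Hence, with $X=\max_{t\le T}\mathbb E\|z_t\|^2$,

$$|\mathcal R_t|\le C(\sigma^2+\chi^2+\chi\sqrt X)\qquad(t<T).$$

Summing over $t$ bounds both $X$ and $\sum_{t<T}\mathbb EF(\hat x_t)$ by $C(\mathcal E_T+T\chi\sqrt X)$, and therefore by $C\mathcal E_T$. Finally, separability gives $\mathbb EF(x_{t+1})=q\mathbb EF(x_t)+p\mathbb EF(\hat x_t)$. Thus $\sum_{t<T}\mathbb EF(x_t)\le F(x_0)/p+\sum_{t<T}\mathbb EF(\hat x_t)$. ∎

The *linear part* of a private ERM instance is (3) with $n_t=0$ and $F(x)=\frac12\sum_i\mu_i\|x_i\|^2$, where $\mu_i=\hat\lambda/(2N\eta k_i)$. The case $\mu=0$ is the *flat problem*.

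Call a schedule of gates *regular* if three conditions hold:

- it is independent of all other randomness;
- all agents speak in rounds 0 and 1 with positive probability;
- the later rounds form i.i.d. blocks of a fixed length, independent of the first two rounds.

Let $B$ be the random matrix by which the linear part advances $z$ over one block. The *growth factor* $\varrho$ is the spectral radius of $P\mapsto\mathbb E[B^\top PB]$. It is also the spectral radius of the adjoint map, which propagates second moments.

**Lemma 2.** *Under a regular schedule, a private ERM instance with $\varrho>1$ blows up. In particular, if the flat problem has $\varrho>1$, then every private ERM instance with sufficiently small $\hat\lambda/\eta$ blows up.*

*Proof.* The loss gradients are bounded, so $g_{t,i}-\mu_i\hat x_{t,i}$ is bounded. Over one block the state therefore moves from $z$ to $Bz+w$, where $w$ has uniformly bounded second moment given the past.

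The map $P\mapsto\mathbb E[B^\top PB]$ preserves the positive semidefinite cone. A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius [18, Chapter 1]. So $\mathbb E[B^\top PB]=\varrho P$ for some nonzero $P\succeq0$.

If all agents speak in rounds 0 and 1, then $z_2$ is a bounded vector plus a Gaussian that is nondegenerate on the state space. Indeed, $v_2=v_1+\gamma Ax_1$ receives the noise of round 0, and $x_2$ receives the noise of round 1. Thus the event $\|z_2\|_P\ge r$ has positive probability for every $r$.

Condition on this event, and let $a_j$ be the root mean square of $\|z\|_P$ after $j$ blocks. Minkowski's inequality gives $a_{j+1}\ge\sqrt\varrho\,a_j-C$, with $C$ independent of $r$. For $r>C/(\sqrt\varrho-1)$, the sequence grows geometrically. Since $\|z_t\|\le\|v_0\|+(1+\gamma)\sum_{s\le t}\|x_s\|$, the algorithm blows up. The last assertion follows from the continuity of $\varrho$ in $\mu$. ∎

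## 3 ADMM with Dependent Gates

In this section, the agents may fall silent together.

### 3.1 Threshold Analysis

**Theorem 1.**

*(a) If $0<\gamma\le 2p/(2-p)$, the algorithm converges for all $p$-gates, graphs, convex objectives and penalties. The constant depends only on $p$ and $\gamma$, and it is absolute when $\gamma=1$.*

*(b) Let $\gamma>2p/(2-p)$, let $G$ be bipartite, and let all agents use one common coin of bias $p$ in each round. Then every private ERM instance with sufficiently small $\hat\lambda/\eta$ blows up.*

*For the unmodified dual update, the threshold is therefore exactly $p=2/3$.*

*Proof.* (a) We use a quadratic energy of the type common in randomized primal-dual analyses such as [12]:

$$U_\kappa(z)=\frac1\gamma\|v\|^2+\frac{2\kappa}p\langle v,Ax\rangle+\frac1p\|x\|^2+\frac\kappa p\|Ax\|^2.$$

Its expected increment is computed in Lemma 3 below. Take $\kappa=1$. We have $\mathbb E_t\|AS\Delta\|^2\le p\|\Delta\|^2$, and the hypothesis says that $2+\gamma-2\gamma/p\ge0$. Hence

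$$\mathbb E_tU_1(z^+)\le U_1(z)-2F(\hat x)+2\langle n,x+\Delta\rangle.$$

Moreover,

$$U_1=\frac1\gamma\Big\|v+\frac\gamma pAx\Big\|^2+\frac1p\|x\|^2+\frac1p\Big(1-\frac\gamma p\Big)\|Ax\|^2.$$

This form is positive definite because $\gamma/p\le2/(2-p)<2$, and uniformly so when $\gamma=1$ and $p\ge2/3$. Lemma 1 applies.

(b) On a bipartite graph, $M$ has the eigenvalue 1. With a common coin, the corresponding mode of the flat problem is invariant. In this mode put $u=v+\gamma x$. A broadcast maps $(x,u)$ to $(-u,(1-\gamma)u)$, and silence maps it to $(x,u+\gamma x)$. The moments $(\mathbb Ex^2,\mathbb Exu,\mathbb Eu^2)$ are therefore propagated by

$$\mathcal M=\begin{pmatrix}q&0&p\\ q\gamma&q&-p(1-\gamma)\\ q\gamma^2&2q\gamma&q+p(1-\gamma)^2\end{pmatrix}.$$

We have $\det(I-\mathcal M)=p\gamma[2p-(2-p)\gamma]<0$. So $\mathcal M$ has a real eigenvalue above 1, and Lemma 2 applies. ∎

It remains to compute the increment.

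**Lemma 3.** *For $p$-gates and any $\kappa$,*

$$
\begin{aligned}
\mathbb E_tU_\kappa(z^+)-U_\kappa(z)={}&2\langle n-g,x+\kappa\Delta\rangle-(2\kappa-1)\|\Delta\|^2\\
&-\Big(2+\gamma-\frac{2\kappa\gamma}p\Big)\|Ax\|^2+\frac\kappa p\mathbb E_t\|AS\Delta\|^2.
\end{aligned}
$$

*Proof.* Put $r=Ax$ and $y=A\Delta$. The four terms of $U_\kappa$ have expected increments

$$2\langle v,r\rangle+\gamma\|r\|^2,\qquad \frac{2\kappa\gamma}p\|r\|^2+2\kappa\langle v+\gamma r,y\rangle,$$

$$2\langle x,\Delta\rangle+\|\Delta\|^2,\qquad 2\kappa\langle r,y\rangle+\frac\kappa p\mathbb E_t\|AS\Delta\|^2.$$

By (3),

$$2\langle n-g,x+\kappa\Delta\rangle=2\langle x,\Delta\rangle+2\kappa\|\Delta\|^2+2\langle v+(1+\gamma)r,r+\kappa y\rangle.$$

Subtracting this from the sum of the four increments gives the claim. ∎

### 3.2 Periodic Silence

Theorem 1 allows a random third of the rounds to be silent. For scheduled silence, no positive fraction is safe on all networks.

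**Theorem 2.** *Let $G$ be a ring of $N\ge4$ agents. Suppose that all agents speak for $N-2$ rounds, stay silent for 4 rounds, and repeat. Then every private ERM instance with sufficiently small $\hat\lambda/\eta$ blows up.*

*Proof.* The matrix $M$ has the eigenvalue $m=\sin^2\omega$, where $\omega=\pi/N$. In this mode of the flat problem, a broadcast and a silent round act on $(x,v)$ by

$$B_1=\begin{pmatrix}1-2m&-\sin\omega\\ \sin\omega&1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&0\\ \sin\omega&1\end{pmatrix}.$$

The eigenvalues of $B_1$ are $e^{\pm i\omega}\cos\omega$, so $(B_1^j)_{12}=-\cos^{j-1}\omega\,\sin j\omega$. Take $j=N-2$, so that $j\omega=\pi-2\omega$. The matrix $B_0^4B_1^j$ has determinant $\cos^{2j}\omega$ and trace

$$2\cos^j\omega\,(\cos j\omega-2\tan\omega\sin j\omega)=-2(1+2m)\cos^j\omega.$$

Since $1+2m=\cosh(2\operatorname{arsinh}\sin\omega)$, its spectral radius is

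$$\cos^{N-2}\omega\cdot\exp(2\operatorname{arsinh}\sin\omega).\tag{5}$$

Convexity of the tangent gives $-\ln\cos\omega\le\frac12\omega\tan\omega$. Also $\cos\omega\ge\frac2\pi(\frac\pi2-\omega)$, and $\operatorname{arsinh}$ is concave on $[0,1]$. Therefore

$$-(N-2)\ln\cos\omega\le\Big(\frac\pi2-\omega\Big)\tan\omega\le\frac\pi2\sin\omega<2\operatorname{arsinh}(1)\sin\omega\le2\operatorname{arsinh}\sin\omega.$$

So (5) exceeds 1. Starting the period at round 2 does not change the eigenvalues, and Lemma 2 applies. ∎

**Remark 1.** The radius (5) equals $1+\pi(4-\pi)/(2N)+O(N^{-2})$. The slowest disagreement mode is a weakly damped oscillation, and the silent rounds arrive in resonance with it. Four of them overcome the damping because $4>\pi$.

## 4 ADMM with Independent Gates

In IPP-ADMM, the agents draw their test noises independently. We first show that independence lowers the threshold, and then return to the test (2).

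### 4.1 Convergence Analysis

Below $p=2/3$, Lemma 3 forces us to take $\kappa<1$, and then $\langle g,x+\kappa\Delta\rangle$ can be negative. The deficit is controlled by the Bregman distance between the published model and the candidate,

$$\Gamma_t=F(x_t)-F(\hat x_t)+\langle g_t,\Delta_t\rangle\ge0.$$

We add this quantity to the energy and bound it by applying the subgradient inequality at one candidate to the *next* candidate. This device is in the spirit of the noncausal multipliers of Zames and Falb [15]. Related multipliers are used for optimization algorithms in [16].

**Theorem 3.** *Under independent $p$-gates, the algorithm converges with an absolute constant, for all convex objectives and all penalties, in each of the following cases:*

*(a) $p\ge1/2$ and every agent has at least two neighbors;*

*(b) $p\ge\sqrt{7/3}-1\approx0.5275$ and the graph is arbitrary.*

*Proof.* By Theorem 1 we may assume $1/2\le p\le2/3$. Put $\kappa=3p/2$ and $R=M(I-pM)^{-1}$, and define

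$$Z_t=2\Gamma_t+\|\Delta_t\|^2+\frac1p\|A(x_t+p\Delta_t)\|^2,\qquad V_t=U_\kappa(z_t)+\kappa Z_t.$$

We have $Z_t\ge0$ and

$$U_\kappa=\big\|v+\tfrac32Ax\big\|^2+\tfrac1p\|x\|^2-\tfrac34\|Ax\|^2\ge C^{-1}\|z\|^2.$$

Also $\mathbb EV_0\le C\mathcal E_1$, because $\Gamma_0\le F(x_0)+\|g_0\|\|\Delta_0\|$.

Let $\xi=(S-pI)\Delta$. Then $\mathbb E_t\|AS\Delta\|^2=p^2\|A\Delta\|^2+\mathbb E_t\langle\xi,M\xi\rangle$. By independence, $\mathbb E_t\langle\xi,Q\xi\rangle=pq\sum_iQ_{ii}\|\Delta_i\|^2$ for any $N\times N$ matrix $Q$.

Now add Lemma 3 and $\kappa$ times Lemma 4 below. The coefficient of $\|Ax\|^2$ is zero, and the terms in $\|A\Delta\|^2$ cancel. Apart from noise terms allowed by Lemma 1, $\mathbb E_tV^+-V$ is at most

$$-2\langle g,x+\kappa\Delta\rangle-2\kappa p\Gamma-\sum_i\Big[3p-1-\tfrac32pq\big(\tfrac12+R_{ii}\big)\Big]\|\Delta_i\|^2.\tag{6}$$

Since $\kappa\le1$ and $F\ge0$,

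$$\langle g,x+\kappa\Delta\rangle=\langle g,\hat x\rangle-(1-\kappa)\big(\Gamma+F(\hat x)-F(x)\big)\ge\kappa F(\hat x)-(1-\kappa)\Gamma.$$

As $1-\kappa\le\frac14<\kappa p$, the first two terms of (6) sum to at most $-2\kappa F(\hat x)$. By Lemma 1, it now suffices to show that

$$\tfrac32q\big(\tfrac12+R_{ii}\big)\le3-1/p\qquad\text{for all }i.\tag{7}$$

For (b), $R\preceq M/q$ gives $R_{ii}\le1/(2q)$. Then (7) follows from $3p^2+6p-4\ge0$, which is the hypothesis.

For (a), note that $qm/(1-pm)$ is nonincreasing in $p$ for each $m\in[0,1]$. So the left side of (7) is nonincreasing in $p$, while the right side increases. It therefore suffices to take $p=1/2$. Then

$$R=-2I+8(3I+W)^{-1}=-2I+\frac83\sum_{j\ge0}\Big(-\frac W3\Big)^j.$$

Odd powers of $W$ have nonnegative entries. For $j\ge1$,

$$(W^{2j})_{ii}\le(W^2)_{ii}=\sum_{l\in\mathscr B_i}\frac1{k_ik_l}\le\frac12.$$

Thus $R_{ii}\le-2+\frac83(1+\frac1{16})=\frac56$, which is (7) at $p=1/2$. ∎

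We now prove the estimate for $Z_t$ used above.

**Lemma 4.** *In the notation of the preceding proof,*

$$\mathbb E_tZ^+\le Z-2p\Gamma-p\|A\Delta\|^2+\frac1p\mathbb E_t\langle\xi,R\xi\rangle+2\mathbb E_t\langle n^+-n,\Delta^+\rangle.$$

*Proof.* The inequality $F(\hat x^+)\ge F(\hat x)+\langle g,\hat x^+-\hat x\rangle$ gives

$$\Gamma^+\le\Gamma'+\langle g^+-g,\Delta^+\rangle,\qquad\text{where }\ \Gamma'=F(x^+)-F(\hat x)-\langle g,x^+-\hat x\rangle.$$

An agent that speaks contributes zero to $\Gamma'$, and a silent agent contributes its share of $\Gamma$. Hence $\mathbb E_t\Gamma'=q\Gamma$.

Put $K=I-pM\succ0$. From (3) and $x^+-x=p\Delta+\xi$,

$$g^+-g=(n^+-n)-\Delta^+-Mx^++(K\Delta-M\xi).$$

Young's inequality gives

$$2\langle K\Delta-M\xi,\Delta^+\rangle\le\|K\Delta-M\xi\|_{K^{-1}}^2+\|\Delta^+\|^2-p\|A\Delta^+\|^2.$$

Combining the three displays,

$$Z^+\le2\Gamma'+\frac1p\|Ax^+\|^2+\|K\Delta-M\xi\|_{K^{-1}}^2+2\langle n^+-n,\Delta^+\rangle.$$

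Since $\mathbb E_t\xi=0$, the two middle terms have conditional means

$$\frac1p\|A(x+p\Delta)\|^2+\frac1p\mathbb E_t\langle\xi,M\xi\rangle\quad\text{and}\quad\|\Delta\|^2-p\|A\Delta\|^2+\mathbb E_t\langle\xi,M^2K^{-1}\xi\rangle.$$

The identity $M+pM^2K^{-1}=R$ completes the proof. ∎

### 4.2 Threshold Analysis

For large penalties, we can locate the transition on each graph. Define polynomials by

$$\phi_0(m)=-2m,\quad\phi_1(m)=-m(3-4pm),\quad\phi_{t+2}=(1-pm)(2\phi_{t+1}-\phi_t).$$

Put

$$H^{(t)}_{ij}=\big(\phi_t(M)_{ij}\big)^2,\qquad H=\sum_{t\ge0}H^{(t)},\qquad\Phi_G(p)=pq\,\lambda_{\max}(H).$$

For the flat problem, the criterion below is an instance of the mean-square small-gain principle [17]. We prove it directly.

**Theorem 4.** *Consider independent $p$-gates and $\ell$-smooth convex objectives. There is $\eta_0=\eta_0(G,p)$ such that, for $\eta\ge\eta_0\ell$:*

*(a) if $\Phi_G(p)<1$, the algorithm converges with a constant depending only on $G$ and $p$;*

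*(b) if $\Phi_G(p)>1$, every private ERM instance blows up.*

*On every graph, case (a) holds when $p>(7-\sqrt{17})/6\approx0.4795$, and case (b) holds when $p\le\frac49(1-\frac1N)$.*

*Proof.* We first analyze the flat problem, where it suffices to take $d=1$. There $z_{t+1}=\bar Bz_t+(\xi_t,0)$, with $\xi_t=(S_t-pI)\Delta_t$. On a mode of $M$ with eigenvalue $m>0$,

$$\bar B=\begin{pmatrix}1-2pm&-p\sqrt m\\ \sqrt m&1\end{pmatrix}.$$

This matrix has trace $2(1-pm)$ and determinant $1-pm$, so both eigenvalues have modulus $\sqrt{1-pm}<1$. Iterating it from $(x,v)=(1,0)$ gives $\Delta_t=\phi_t(m)$. Consequently

$$\Delta_t=\bar\Delta_t+\sum_{s<t}\phi_{t-1-s}(M)\xi_s,$$

where $\bar\Delta_t=\mathbb E\Delta_t$ decays geometrically. The entries $\xi_{s,j}$ are centered and pairwise uncorrelated. So the vectors $a_t=(\mathbb E\Delta_{t,i}^2)_i$ and $\bar a_t=(\bar\Delta_{t,i}^2)_i$ satisfy

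$$a_t=\bar a_t+pq\sum_{s<t}H^{(t-1-s)}a_s.\tag{8}$$

*Part (b).* Choose $\zeta<1$ so that $pq\sum_t\zeta^{t+1}H^{(t)}$ has top eigenvalue above 1. Let $\pi$ be a corresponding nonnegative eigenvector, with $\pi_i>0$. Start with $x_0$ the $i$th unit vector and $v_0=0$, so that $\bar a_{0,i}=1$. If $\varrho\le1$, then $y=\sum_t\zeta^t\langle\pi,a_t\rangle$ is finite. But (8) gives $y\ge\pi_i+y$, a contradiction. Hence $\varrho>1$, and Lemma 2 applies because $\hat\lambda\le N\ell$.

*Part (a).* Summing (8) gives

$$(1-\Phi_G(p))\Big\|\sum_{t\le T}a_t\Big\|\le\Big\|\sum_t\bar a_t\Big\|.$$

Thus $\sum_t\mathbb E\|\xi_t\|^2<\infty$. The component $z^\perp=((I-\Pi)x,v)$ evolves autonomously, and $\bar B$ is stable on it. So $J(z_0)=\sum_t\mathbb E\|z_t^\perp\|^2$ is a finite quadratic form in $z_0^\perp$. It is at least $\|z_0^\perp\|^2$, and one flat step decreases it in expectation by exactly $\|z_0^\perp\|^2$.

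A step of the actual algorithm is a flat step plus $(S(n-g),0)$. Young's inequality therefore gives

$$\mathbb E_tJ(z^+)\le J(z)-\tfrac12\|z^\perp\|^2+C\|n-g\|^2.$$

Next, we have $\Pi\Delta=\Pi(n-g)$, $\|\Delta\|\le\|n-g\|+3\|z^\perp\|$ and $\Pi x=\hat x-\Delta-(I-\Pi)x$. Hence, for some $C_1\ge1$,

$$
\begin{aligned}
\mathbb E_t\|\Pi x^+\|^2&\le\|\Pi x\|^2+2p\langle n-g,\Pi x\rangle+\|\Delta\|^2\\
&\le\|\Pi x\|^2-2pF(\hat x)+2p\langle n,\Pi x\rangle+C_1\big(\|g\|^2+\|n\|^2+\|z^\perp\|^2\big).
\end{aligned}
$$

The function $F$ is nonnegative and $\ell/(2\eta)$-smooth, so $\|g\|^2\le(\ell/\eta)F(\hat x)$. For $V=\|\Pi x\|^2+2C_1J(z)$, we obtain

$$\mathbb E_tV^+\le V-(2p-C_2\ell/\eta)F(\hat x)+2p\langle n,\Pi x\rangle+C_2\|n\|^2,$$

with $C_2=C_2(G,p)$. Lemma 1 applies once $\eta\ge C_2\ell/p$.

*Bounds on $\Phi_G$.* The $i$th row sum of $H$ is $h(M)_{ii}$, where $h=\sum_t\phi_t^2$. Clearly $h(0)=0$. For $m>0$, put $u=1-pm$ and $h_1=\sum_t\phi_t\phi_{t+1}$. Multiply the recurrence $\phi_{t+2}+u\phi_t=2u\phi_{t+1}$ by $\phi_{t+1}$ and, separately, by $\phi_{t+2}-u\phi_t$. Summing over $t$ gives

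$$(1+u)h_1=2uh-2m^2,\qquad(1-u^2)h-2u(1-u)h_1=(5-4u)m^2.$$

Solving these equations,

$$h(m)=\frac{2+3pm}{p^2(4-3pm)}\qquad(0<m\le1).\tag{9}$$

The right side is positive, convex and increasing on $[0,1]$. We bound it by its chord, use $M_{ii}=\frac12$, and bound $\lambda_{\max}(H)$ by the largest row sum. This gives

$$\Phi_G(p)\le\frac{q(8+3p)}{4p(4-3p)},$$

which is below 1 when $p>(7-\sqrt{17})/6$.

In the other direction, $\lambda_{\max}(H)$ is at least the mean row sum $\frac1N\operatorname{tr}h(M)$. The $N-1$ positive eigenvalues of $M$ have mean above $\frac12$. Jensen's inequality gives

$$\Phi_G(p)\ge\Big(1-\frac1N\Big)\frac{4-p-3p^2}{8p-3p^2}.$$

This exceeds 1 if $N(4-9p)>4-p-3p^2$, which holds when $p\le\frac49(1-\frac1N)$. ∎

### 4.3 Analysis of IPP-ADMM

The test (2) depends on the data and on the state, so its gates are not $p$-gates. Its noise, however, is calibrated to the whole range of the score. This allows a direct comparison with coins. Note that the cap on broadcasts cannot bind during the first $c$ rounds.

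**Theorem 5.** *Consider IPP-ADMM on a private ERM instance.*

*(a) With fresh thresholds, a run of $T$ rounds is within total variation distance $(\epsilon_2/c)\sqrt{NT/8}$ of a run with independent fair coins and the same cap. Moreover, suppose that $G$ has no leaves or that $\eta\ge\eta_0(G,\frac12)\ell$. Then (4) holds for all $T\le c$, with the fair-coin constant multiplied by $e^{N\epsilon_2/2}$.*

*(b) With fixed thresholds, let $c$ grow while the other parameters stay fixed. For every graph, dataset, penalty and ridge parameter, there is $a>1$ such that $\max_{t\le c}\mathbb E\|x_t\|^2\ge a^c$ for all large $c$.*

*Proof.* Shifting $\nu_i^t$ by at most $jC_{loss}$ changes the probability of any event by a factor of at most $e^{j\epsilon_2/(4c)}$. In both comparisons below, the two processes generate candidates by the same rule. Their likelihood ratio is therefore the product of the ratios for the gates.

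(a) We have $|\alpha-\mathrm{score}_i^t|\le2C_{loss}$, and $\nu_i^t-\tau$ is symmetric. So both outcomes of a gate have conditional probability within a factor $e^{\epsilon_2/(2c)}$ of $\frac12$.

If $p'$ is the conditional probability of speaking, it follows that $|2p'-1|\le\epsilon_2/(2c)$. The relative entropy of this gate with respect to a fair coin is at most $(2p'-1)^2$. The chain rule and Pinsker's inequality give the total variation bound.

Over the first $c$ rounds, the likelihood ratio is at most $e^{N\epsilon_2/2}$. The left side of (4) involves only expectations of nonnegative variables, so Theorems 3 and 4 give the second claim.

(b) We first find $p$ such that the linear part has $\varrho>1$ under independent $p$-gates. Put $r=1/(1+\mu_1)$, choose an integer $L>(3+8\sqrt N)/r$, and set $p=1/(NL)$. Divide time into blocks of $2L$ rounds. Call a block *good* if its only broadcast is by agent 1, in its second half. A block is good with probability

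$$Lp(1-p)^{2NL-1}\ge\frac1{16N}.$$

Take $d=1$, put $y_t=-(Av_t)_1$, and start from $x_0=0$ and $y_0=1$. As long as only agent 1 has spoken, (3) gives $\hat x_{t,1}=ry_t$ and $y_{t+1}=y_t-\frac12x_{t,1}$. Let $t_j$ be its $j$th broadcast time, let $Y_j=y_{t_j}$, and put $Y_0=0$. Then $Y_1=1$ and

$$Y_{j+1}=Y_j-\frac r2Y_{j-1}-\frac r2(t_{j+1}-t_j-1)Y_j.$$

Along good blocks, $t_{j+1}-t_j-1\ge L$. Induction gives $|Y_{j+1}|\ge\frac12(rL-3)|Y_j|$. Since $\frac14(rL-3)^2>16N$, the second moment grows exponentially, and $\varrho>1$. By Lemma 2, the instance blows up under independent $p$-gates.

Now let $\tau^*=(4cC_{loss}/\epsilon_2)\ln\frac1{2p}$, so that $\Pr[\nu_i^t\ge\tau^*]=p$. Each agent's threshold noise lies within $C_{loss}$ of $\tau^*$ with probability at least

$$\frac{\epsilon_1}{2c}(2p)^{2\epsilon_1/\epsilon_2}e^{-\epsilon_1/(2c)}.$$

Condition on thresholds for which this holds at every agent. Each test then differs from the test $\nu_i^t\ge\tau^*$ by a shift of at most $3C_{loss}$. Over $c$ rounds, the likelihood ratio with respect to independent $p$-gates is at least $e^{-3N\epsilon_2/4}$. So, for $t\le c$, the value of $\mathbb E\|x_t\|^2$ is at least $\Omega(c^{-N})$ times its value under $p$-gates. This polynomial factor does not affect exponential growth. ∎

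**Remark 2.** Part (a) shows that fresh thresholds behave almost like fair coins, which use no data and need neither $\epsilon_1$ nor $\epsilon_2$. Part (b) concerns second moments and is proved through rare runs. It does not say that a typical short run diverges.

## 5 Numerical Examples

The numbers in this section are evaluations of the formulas above. No simulation is involved.

**Critical probabilities.** On a vertex-transitive graph, all rows of $H$ have the same sum. By (9),

$$\Phi_G(p)=\frac q{pN}\sum_{m>0}\frac{2+3pm}{4-3pm},$$

where $m$ runs over the positive eigenvalues of $M$ with multiplicity. This function decreases in $p$, so there is a single critical probability in Theorem 4.

| Network | $\Phi_G(p)$ | Critical $p$ |
|---|---|---|
| Two agents | $\frac{q(2+3p)}{2p(4-3p)}$ | $1/3$ |
| Complete, $N=5$ | $\frac{4q(16+15p)}{5p(32-15p)}$ | $\approx0.405$ |
| Complete, $N\to\infty$ | $\frac{q(4+3p)}{p(8-3p)}$ | $4/9\approx0.444$ |
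| Ring, $N\to\infty$ | $\frac qp\big(\frac3{\sqrt{4-3p}}-1\big)$ | $(5-\sqrt5)/6\approx0.461$ |

**Parameters of IPP-ADMM.** The experiments in [1] use $N=5$, $T=30$ and $c=15$. For an overall budget of $(\epsilon,\delta)=(1,10^{-4})$, the accounting there gives $\epsilon_2<0.234$. With fresh thresholds and clipping as in Section 2.2, every test is then passed with probability between $0.496$ and $0.504$. The whole run is within total variation distance $0.07$ of a run with fair coins. These broadcast probabilities lie just above all the critical values in the table.

## 6 Conclusions

We have studied how much silence decentralized ADMM tolerates when its dual update is left unchanged. Dependent random gates have the exact worst-case threshold $2/3$. Independent fair coins suffice on every network without leaves, and on every network when the objectives are smooth and the penalty is large. Periodic silence can cause divergence at arbitrarily small density. For IPP-ADMM, mean-square stability depends on whether the SVT threshold is redrawn.

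Two questions remain open. For independent gates and arbitrary penalties, our bounds leave the worst-case threshold between $4/9$ and $0.528$, or $1/2$ without leaves, and we have not determined its exact value. The thresholds for almost sure divergence may also be lower than the mean-square thresholds found here.

## References

[1] J. Ding, J. Wang, G. Liang, J. Bi, and M. Pan. Towards plausible differentially private ADMM based distributed machine learning. *CIKM*, 2020. arXiv:2008.04500.

[2] G. Mateos, J. A. Bazerque, and G. B. Giannakis. Distributed sparse linear regression. *IEEE Trans. Signal Processing*, 2010.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[4] R. Iyengar, J. P. Near, D. Song, O. Thakkar, A. Thakurta, and L. Wang. Towards practical differentially private convex optimization. *IEEE S&P*, 2019.

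[5] M. Lyu, D. Su, and N. Li. Understanding the sparse vector technique for differential privacy. *PVLDB*, 2017.

[6] Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling. Communication-censored ADMM for decentralized consensus optimization. *IEEE Trans. Signal Processing*, 2019.

[7] W. Li, Y. Liu, Z. Tian, and Q. Ling. Communication-censored linearized ADMM for decentralized consensus optimization. *IEEE Trans. Signal and Information Processing over Networks*, 2020. arXiv:1909.06724.

[8] G. D. Er, S. Trimpe, and M. Muehlebach. Distributed event-based learning via ADMM. *ICML*, 2025.

[9] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. *IEEE CDC*, 2013.

[10] E. Wei and A. Ozdaglar. On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers. *IEEE GlobalSIP*, 2013.

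[11] D. R. Luke and Y. Malitsky. Block-coordinate primal-dual method for the nonsmooth minimization over linear constraints. arXiv:1801.04782.

[12] X. Gao, Y. Xu, and S. Zhang. Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969.

[13] R. Sun, Z.-Q. Luo, and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.

[14] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang. Asynchronous distributed ADMM for large-scale optimization, Part I. *IEEE Trans. Signal Processing*, 2016.

[15] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[16] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization*, 2016.

[17] J. Lu and R. E. Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. *IEEE Trans. Automatic Control*, 2002.

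[18] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
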